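# Set-Dependent Aggregation Is Universal with $d$ Features for Accuracy and Exactly $n(d-1)+1$ for Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-dependent aggregation predicts choice by combining many simple item scores. We ask how simple these scores can be when their number is unlimited, for choice sets of $n$ items with $d$ real attributes.

The answer depends on the loss. For accuracy, linear scores suffice: their aggregators approach the Bayes error on every distribution. For cross-entropy, the least dimension of a space of smooth scores that approaches the optimum, whenever choice sets have a density and bounded support, is exactly $n(d-1)+1$. An explicit space of polynomials attains this dimension. For every smaller space, there is a deterministic choice rule on which no aggregator has lower cross-entropy than uniform guessing. The same failure occurs for every fixed ReLU architecture once $n$ exceeds twice its number of parameters.

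## 1 Introduction

How much a person likes an item often depends on what it is offered with. Rosenfeld, Oshiba and Singer [16] model this by *set-dependent aggregation*. Score functions $f_1,\dots,f_\ell$ are learned from a base class $\mathcal F$. Each score is weighted and compared with a reference point in a way that depends on the choice set, and the results are added. The appeal is that $\mathcal F$ can be simple. In their estimation bounds and experiments it is linear, and expressive power is gained by raising $\ell$.

This suggests a question: *can many simple scores replace richer ones, and if not, how rich must the scores be?*

Fix $n,d\ge2$. A choice set $s$ consists of $n$ distinct items in $\mathbb R^d$, and the pair $(s,y)$, with choice $y\in s$, has distribution $D$. An aggregator $g(x,s)$ predicts the item of highest score, with ties broken uniformly. It also assigns probabilities $P_g(x\mid s)\propto e^{g(x,s)}$. We write $\varepsilon(g)$ for its probability of error and $\mathcal L(g)=-\mathbb E\log P_g(y\mid s)$ for its cross-entropy. Their infima over all measurable $g$ are $\varepsilon^*$ and $\mathcal L^*$. Let $\mathcal G(\mathcal F)$ be the class of aggregators over $\mathcal F$, of any dimension $\ell$, defined in Sec. 2.

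**Definition 1.** The class $\mathcal F$ is **accuracy-universal** if $\inf_{\mathcal G(\mathcal F)}\varepsilon=\varepsilon^*$ for every $D$. It is **likelihood-universal** if $\inf_{\mathcal G(\mathcal F)}\mathcal L=\mathcal L^*$ for every $D$ whose choice sets have a density and bounded support.

The approximation theorem of [16] decides neither property. It assigns scores to *separable regions*, consisting of choice sets that a score ranks above all other items. Such a region contains at most one set of each size. If the distribution of choice sets has no atoms, these regions have probability zero, and the bound does not improve with $\ell$.

We prove three main results.

- **Linear scores suffice for accuracy.** A finite-dimensional space of continuous scores is accuracy-universal if and only if it distinguishes every two items. The least possible dimension is $d$, whatever the value of $n$.

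- **Small base classes fail for likelihood.** For every space of smooth scores of dimension at most $n(d-1)$, there is a distribution with $\mathcal L^*=0$ on which all aggregators have $\mathcal L\ge\log n$. Minimizing cross-entropy can also give almost random predictions when the class contains almost perfect predictors.

- **One more dimension suffices.** An explicit space of dimension $n(d-1)+1$ is likelihood-universal.

**Paper organization.** After reviewing related work, we define the model in Sec. 2. Sec. 3 states the results and explains the arguments, Sec. 4 gives two examples, and Sec. 5 concludes. Full proofs are in the appendices.

### 1.1 Related material

The closest results concern finite catalogs. Ambrus and Rozen [2], on whom [16] build, rationalize any choice function by aggregating utilities that take an arbitrary value on each item. Chang, Narita and Saito [5] show that random-coefficient models approximate all random utility models exactly when the items' features are affinely independent. Their number of features therefore grows with the catalog. Xiao and Jia [21] characterize the finite families of choice sets on which circuits of linear logit units approximate every deterministic choice table.

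For continuous attributes, McFadden and Train [14] approximate random utility models using polynomials of unbounded degree. Neural models such as DeepHalo [22] process the attributes of several items jointly. We allow a continuum of items and arbitrary choice behavior, keep the base class fixed, and determine its least dimension.

Lower bounds for Deep Sets [18, 20] concern the number of channels, with an arbitrary encoder and a joint decoder. Here the channels are unlimited, but come from a fixed class and are combined additively. Convex surrogates are known to fail for restricted classes such as halfspaces [3, 13]. In our setting they fail for a class that approaches the Bayes error on every distribution.

With linear scores, aggregators are sums of generalized ridge functions. That these are not uniformly dense follows from Lin and Pinkus [12], and the differential equations they satisfy go back to John [11]. We do not claim this obstruction as new. Our contributions are density in probability despite it, and the exact dimension needed to remove it.

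Several proof ideas have precedents. Lemma 2 is in the spirit of Alberti's Lusin theorem for gradients [1]. Counting derivatives to restrict superpositions goes back to Hilbert and Ostrowski [15]. Lemma 4 uses a convex integration iteration as in [7], and its conclusion resembles the purification theorem of [10] for finitely many projections. Proposition 1 combines the Fourier argument of Cramér and Wold [6] with a dimension count as in [8].

## 2 Model

List the items of $s$ in uniformly random order as $X=(x_1,\dots,x_n)$, and let $\pi$ be the law of $X$. Write
$$f(X)=(f(x_1),\dots,f(x_n)),\qquad P_j(X)=\Pr(y=x_j\mid X).$$
We identify $g$ with its score vector $G(X)=(g(x_j,s))_{j\le n}$. Both $P$ and $G$ are *equivariant*: permuting the items permutes their entries.

**Set-dependent aggregators.** The class $\mathcal G(\mathcal F)$ consists of the functions
$$g(x,s)=\sum_{i=1}^{\ell} w(f_i(X))\;\mu\big(f_i(x)-r(f_i(X))\big),\qquad f_i\in\mathcal F. \tag{1}$$
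The weight $w$ and reference point $r$ are continuous symmetric functions on $\mathbb R^n$, shared by all coordinates. The nonlinearity is the kinked tanh of [16]: for a fixed $\kappa>1$, we have $\mu(t)=\tanh t$ for $t\ge0$ and $\mu(t)=\kappa\tanh t$ for $t<0$.

This is the inductive-bias model of [16], with $w$ and $r$ applied to each score separately, as in their estimation analysis. Our positive results hold for this specific form.

**Additive aggregators.** Our negative results allow any mechanism that treats scores separately. A *ridge sum* over $\mathcal F$ is a finite sum
$$\sum_i\Phi_i(f_i(X)),\qquad f_i\in\mathcal F. \tag{2}$$
We call it continuous if every $\Phi_i$ is. An *additive aggregator* is a ridge sum in which each $\Phi_i:\mathbb R^n\to\mathbb R^n$ is Borel, equivariant and bounded on bounded sets. This includes (1).

The general notation of [16] also permits a term to inspect several scores jointly, as their vector-valued experimental variant does. A term that inspects $d$ independent linear scores sees the whole choice set, so some restriction is necessary for a lower bound. Remark 1 covers terms that inspect a bounded number of scores.

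## 3 Theoretical Analysis

### 3.1 Accuracy

Say that $\mathcal F$ *distinguishes items* if, whenever $x\ne x'$, some $f\in\mathcal F$ has $f(x)\ne f(x')$.

**Theorem 1.** *A finite-dimensional linear space of continuous functions on $\mathbb R^d$ is accuracy-universal if and only if it distinguishes items. In particular, the linear functions are accuracy-universal.*

By invariance of domain, no such space has dimension below $d$.

The proof (Appendix B) uses nearly parallel scores. On most choice sets, they agree about the approximate values of one attribute. Their finite differences then extract information about the other attributes. On the few sets where they disagree, the aggregator may be extremely large. Accuracy is insensitive to these large values, but cross-entropy is not.

### 3.2 Likelihood: lower bound

A *box* is a product $U=B_1\times\dots\times B_n$ of pairwise disjoint bounded open cubes in $\mathbb R^d$. A point of $U$ is a choice set with one item in each cube. On a box, we index items by their cubes.

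**Theorem 2.** *Suppose that $\mathcal F$ is either*

*(a) contained in a linear space of $C^\infty$ functions of dimension $p\le n(d-1)$, or*

*(b) the class computed by a fixed feedforward ReLU architecture with $p$ weights and biases, where $n>2p$.*

*Then there is a box $U$ with the following property. Let $X$ be uniform on $U$, and draw $J\in[n]$ from any smooth, strictly positive probability vector $P(X)$. There is a Borel rule $c:U\to[n]$ such that*
$$(f(X),c(X))\ \text{ and }\ (f(X),J)\ \text{ have the same law for every }f\in\mathcal F. \tag{3}$$
*Every additive aggregator has the same cross-entropy on $c$ as on $J$. In particular, taking $P\equiv1/n$ gives a distribution with $\mathcal L^*=0$ on which every additive aggregator has $\mathcal L\ge\log n$.*

We first find one differential equation satisfied by all ridge sums. We then use its adjoint to add oscillations to $P$ that no score can detect, until no randomness remains (Appendix C).

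The obstruction applies to every loss that is convex in the score vector. For $P\equiv1/n$, property (3) gives $\mathbb E[G\mid c=j]=\mathbb EG$. By Jensen's inequality, $G$ does no better than the constant vector $\mathbb EG$.

Together, Theorems 1 and 2 show that training can miss accurate predictors even with unlimited data and exact optimization.

**Corollary 1.** *Let $\mathcal F$ be as in Theorem 2 and contain the linear functions. For every $\eta>0$ there is a distribution with $\inf_{\mathcal G(\mathcal F)}\varepsilon=0$ such that, for $g_k\in\mathcal G(\mathcal F)$,*
$$\mathcal L(g_k)\to\inf_{\mathcal G(\mathcal F)}\mathcal L\quad\Longrightarrow\quad\liminf_k\varepsilon(g_k)\ge1-\frac1n-\eta .$$

### 3.3 Likelihood: matching upper bound

Write an item as $x=(z,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and think of $z$ as its price. Define
$$\mathcal F_n=\operatorname{span}\Big(\{z,z^2,\dots,z^n\}\cup\{u\}\cup\{z^av_b:\ 0\le a<n,\ 1\le b\le d-2\}\Big).$$
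Its dimension is $n+1+n(d-2)=n(d-1)+1$.

**Theorem 3.** *If $D$ has bounded support and the items of a choice set almost surely have distinct prices, then $\inf_{\mathcal G(\mathcal F_n)}\mathcal L=\mathcal L^*$.*

**Corollary 2.** *The least dimension of a likelihood-universal linear space of smooth scores is exactly $n(d-1)+1$.*

By Pinsker's inequality, any sequence minimizing cross-entropy in Theorem 3 recovers the choice probabilities in $L^1$, and hence approaches the Bayes error.

The proof (Appendix D) considers a signed measure that annihilates all ridge sums. Perturbing a score $h(z)$ gives differential equations for the moments of this measure. These equations are polynomial in $h$, so they remain valid when $h$ has critical points at $n-1$ of the prices. There they reduce to an ordinary differential equation in the lowest price, which bounded support forces to have the zero solution.

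The assumption on prices can be removed in two ways. For any fixed $D$, almost every direction has almost surely no ties, by Fubini's theorem. A randomly rotated copy of $\mathcal F_n$ therefore works with probability one. Alternatively, twice the dimension gives a single class for all distributions.

**Proposition 1.** *There is a space $\mathcal F$ of polynomials, of dimension at most $2n(d-1)+2$, such that $\inf_{\mathcal G(\mathcal F)}\mathcal L=\mathcal L^*$ for every $D$ with bounded support.*

## 4 Examples

**Cyclic preferences.** Draw two items independently and uniformly from the unit disc. Choose $x_1$ if $\det(x_1,x_2)>0$, and $x_2$ otherwise. The optimal losses are:

| Base class | $\inf\varepsilon$ | $\inf\mathcal L$ |
|---|---|---|
| $\operatorname{span}\{z,u\}$ | $0$ | $\log2$ |
| $\operatorname{span}\{z,u,z^2+u^2\}$ | $0$ | $\log2$ |
| $\operatorname{span}\{z,u,z^2\}$ | $0$ | $0$ |

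The zeros follow from Theorems 1 and 3. Each score in the first two classes is preserved by a reflection in some line through the origin. That reflection preserves the law of $X$ and reverses the choice. Hence the chosen index is a fair coin independent of $f(X)$. The score of the chosen item minus that of the other therefore has mean zero for every additive aggregator. Jensen's inequality gives $\mathcal L\ge\log2$, which $g=0$ attains.

The second class has the critical dimension $3$ and still fails. Thus Theorem 3 does not follow from a count of parameters.

**Linear context effects.** The linear context logit of Tomlinson and Benson [19] has
$$P_j(X)\propto\exp\langle\theta+A\bar x,x_j\rangle,$$
where $\bar x$ is the mean item in the set. The entry $A_{ab}$ measures how the average level of attribute $b$ changes the importance of attribute $a$.

**Proposition 2.** *Let items be independent and uniform on $[0,1]^d$, with choices from this model. Aggregators over linear scores approach $\mathcal L^*$ if and only if $A$ is symmetric.*

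The proof is in Appendix E. It shows that the limitation of linear scores already affects a smooth model used in practice.

## 5 Conclusions

Adding scores compensates for a linear base class when only accuracy matters. For likelihood, a space of smooth scores needs $d-1$ further dimensions for each further item in the choice set, and this many suffice. The class $\mathcal F_n$ shows that it is enough to add powers of one attribute and their interactions with the others.

Our positive results concern approximation. They give no rate in $\ell$ and no control on the Lipschitz constants that enter the estimation bounds of [16]. Finding such rates is a natural next step. We also leave open whether the factor of two in Proposition 1 can be removed.

## Appendix A. From Ridge Sums to Aggregators

For $G\in\mathbb R^n$, let $G^\circ$ be $G$ with the mean of its entries subtracted. Predictions and probabilities depend only on $G^\circ$.

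**Lemma 1.** *Let $\mathcal F$ be a finite-dimensional space of continuous functions that distinguishes items, and let $G_*$ be equivariant. Suppose each entry of $G_*$ is a limit in $\pi$-probability of continuous ridge sums. Then there are $G_k\in\mathcal G(\mathcal F)$ with $G_k^\circ\to G_*^\circ$ in probability. If $\pi$ has bounded support, the same holds with $L^1(\pi)$ in both hypothesis and conclusion.*

*Proof.* Stack the scalar approximations into vector-valued ridge sums. Replace each $\Phi$ by
$$t\mapsto\frac1{n!}\sum_\sigma\sigma^{-1}\Phi(\sigma t),$$
where $\sigma$ ranges over permutations. This preserves convergence, because $\pi$ is exchangeable and $G_*$ is equivariant.

It remains to approximate one ridge sum with continuous equivariant $\Phi_i$. Every approximation below converges almost surely, and does so boundedly when $\pi$ has bounded support.

*Removing ties.* Let $T\subset\mathbb R^n$ be the set of vectors with distinct entries. For fixed $X$, the scores with $f(X)\notin T$ lie in finitely many hyperplanes of $\mathcal F$. By Fubini's theorem, almost every $f$ has $f(X)\in T$ almost surely. Perturb the $f_i$ to have this property. Multiplying by symmetric cutoffs, we may then assume that each $\Phi_i$ has compact support in $T$.

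*Using the kink.* Let $\mu_0(t)=\lim_{a\downarrow0}\mu(at)/a$, which is $t$ for $t\ge0$ and $\kappa t$ for $t<0$. For $t\in T$, write $t_{(1)}<\dots<t_{(n)}$ for its sorted entries. The constant function and the functions $\mu_0(\cdot-t_{(m)})$, $1\le m<n$, form a basis of the linear splines on $[t_{(1)},t_{(n)}]$ with these knots. Thus each $\Phi$ has a unique expansion
$$\Phi(t)_j=b_0(t)+\sum_{m=1}^{n-1}b_m(t)\,\mu_0(t_j-t_{(m)}).$$
The $b_m$ are continuous, symmetric and compactly supported in $T$. Centering removes $b_0$. After renumbering, it suffices to approximate
$$\sum_{i=1}^\ell w_i(f_i(X))\,\mu_0\big(f_i(x_j)-r_i(f_i(X))\big), \tag{4}$$
where each $r_i$ is an order statistic. All $w_i$ are supported in one annulus $\mathcal A=\{1/R\le|t|\le R\}$, with $R>1$.

*Sharing $w$ and $r$.* For $0<a<R^{-2}$, the annuli $a^i\mathcal A$ are disjoint. Put
$$w(t)=\sum_i a^{-i}w_i(a^{-i}t).$$
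Using radial cutoffs, choose a continuous symmetric $r$ equal to $r_i$ on $a^i\mathcal A$. Form (1) with the scores $a^if_i$.

For fixed $X$ and small $a$, the vector $a^if_i(X)$ lies in no annulus $a^{i'}\mathcal A$ with $i'\ne i$. The aggregator therefore converges pointwise to (4) as $a\downarrow0$. Each of its terms is bounded by $2\kappa R\max_i\|w_i\|_\infty$. ∎

## Appendix B. Accuracy

**Lemma 2.** *For every Borel probability law of $(V_1,\dots,V_p)\in(\mathbb R^n)^p$, the functions $\Phi(\sum_a\theta_aV_a)$, with $\theta\in\mathbb R^p$ and $\Phi:\mathbb R^n\to\mathbb R$ continuous, span a space that is dense for convergence in probability.*

*Proof.* Use induction on $p$. The case $p=1$ follows from Lusin's theorem [9].

Let $\mathcal V$ be the closure of the span. Products $\mathbf 1_O(V_1)H(V_2,\dots,V_p)$, with $O$ open and $H$ Borel, span a dense space. It suffices to show that they belong to $\mathcal V$.

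By induction, we may take $H=\Psi(W)$, where $W=\sum_{a\ge2}\theta_aV_a$ and $\Psi$ is continuous. By polynomial approximation on compact sets and linearity, we may take $\Psi$ to be a homogeneous polynomial, say of degree $k$.

Let $\chi\in C_c^\infty(O)$ and $\Phi=\chi\Psi$. As $\tau\to0$, we have pointwise convergence
$$\frac1{k!\,\tau^k}\sum_{i=0}^k(-1)^{k-i}\binom ki\Phi(V_1+i\tau W)\ \longrightarrow\ \frac1{k!}\frac{d^k}{d\tau^k}\Phi(V_1+\tau W)\Big|_{\tau=0}.$$
The left side is in the span, so the limit is in $\mathcal V$. The limit equals $\Psi(W)$ if $\chi=1$ near $V_1$, and equals zero if $V_1\notin O$. Let the interiors of the sets $\{\chi=1\}$ increase to $O$. A second pointwise limit gives $\mathbf 1_O(V_1)\Psi(W)\in\mathcal V$. ∎

*Proof of Theorem 1.* Let $\phi_1,\dots,\phi_p$ be a basis of $\mathcal F$, and set $V_a=\phi_a(X)$. If $\mathcal F$ distinguishes items, then $X\mapsto V$ is a continuous injection of a $\sigma$-compact space, so $X$ is a Borel function of $V$. Lemmas 2 and 1 give aggregators with $G_k^\circ\to P^\circ$ in probability. Their excess error is at most
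$$\mathbb E\min\{1,\,2\|G_k^\circ-P^\circ\|_\infty\},$$
which tends to zero.

Conversely, suppose no score distinguishes $x$ from $x'\ne x$. Offer one fixed set containing both, and always choose $x$. Every aggregator ties these two items, so its error is at least $1/2$. ∎

## Appendix C. Likelihood: Lower Bound

Call a compactly supported finite signed measure $\nu$ on $(\mathbb R^d)^n$ **invisible** if
$$\int\Phi(f(X))\,d\nu=0\quad\text{for all }f\in\mathcal F\text{ and all smooth }\Phi:\mathbb R^n\to\mathbb R.$$
Equivalently, its image under every map $X\mapsto f(X)$ is zero. A bounded function $\rho$ on a box is invisible if $\rho\,dX$ is.

### C.1 A common differential equation

**Lemma 3.** *In either case of Theorem 2, there are a box $U$ and a nonzero linear differential operator $K$ with smooth real coefficients on $U$ such that $K\psi$ is invisible for every $\psi\in C_c^\infty(U)$.*

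*Proof in case (a).* Write $f=\langle\theta,\phi\rangle$, where $\phi:\mathbb R^d\to\mathbb R^p$ is smooth. Fix $Z=(\zeta_1,\dots,\zeta_n)\in(\mathbb R^d)^n$. By Taylor's theorem, $\Phi(f(X))$ agrees to order $m$ at $Z$ with a linear combination of
$$\prod_{j=1}^n\langle\theta,\phi(x_j)-\phi(\zeta_j)\rangle^{\alpha_j}=\sum_{|\gamma|=|\alpha|}\theta^\gamma H_{\alpha\gamma}(X;Z),\qquad|\alpha|\le m .$$
The functions $H_{\alpha\gamma}$ are smooth and depend on neither $\theta$ nor $\Phi$. Their number is
$$N_m=\sum_{k=0}^m\binom{k+n-1}{n-1}\binom{k+p-1}{p-1}=O(m^{n+p-1}).$$
Since $n+p-1<nd$, we can fix $m$ with $N_m<\binom{m+nd}{nd}$.

Consider the matrix with entries $\partial_X^\beta H_{\alpha\gamma}(X;Z)|_{X=Z}$, with rows indexed by $(\alpha,\gamma)$ and columns by $|\beta|\le m$. It has more columns than rows. The set of $Z$ where its rank is maximal is open. On a small box in that set, Cramer's rule gives a smooth nowhere-zero kernel vector $(a_\beta(Z))$.

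The operator $\sum_\beta a_\beta\partial^\beta$ annihilates every $\Phi(f(X))$ on this box. Take $K$ to be its formal adjoint.

*Proof in case (b).* We use the following standard facts about semialgebraic sets [4]. They are closed under first-order definitions. Semialgebraic maps do not increase dimension. A family with base dimension $a$ and fiber dimensions at most $b$ has dimension at most $a+b$. A set of dimension less than $N$ in $\mathbb R^N$ lies in the zero set of a nonzero polynomial.

Let $\Sigma_\theta$ be the set where the network $f_\theta$ is not locally affine. These sets form a semialgebraic family, and each has dimension at most $d-1$. Put $m=p+1$. The $m$-tuples of items that lie in a common $\Sigma_\theta$ form a set of dimension at most
$$p+m(d-1)<md.$$
That set is nowhere dense. Hence there is a box $U$ such that each $\Sigma_\theta$ meets at most $p$ of its cubes. Every $f_\theta$ is then affine on at least $n-p\ge m$ cubes.

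On such a cube, its gradient is $A_\omega(\theta)$, where $\omega$ is one of finitely many activation patterns and $A_\omega$ is a polynomial map. The vectors
$$\big(t_1A_{\omega_1}(\theta),\dots,t_mA_{\omega_m}(\theta)\big),\qquad t\in\mathbb R^m,\ \theta\in\mathbb R^p,$$
over all choices of patterns, form a set of dimension at most $p+m<md$. Let $S$ be a nonzero polynomial vanishing on it.

For an $m$-element set $I\subset[n]$, write $\partial_I=(\nabla_{x_j})_{j\in I}$. If $f_\theta$ is affine on the cubes indexed by $I$, the chain rule gives $S(\partial_I)\Phi(f_\theta(X))=0$ on $U$. Take
$$K=\prod_{|I|=m}S(-\partial_I).$$
For each $\theta$, integration by parts with the corresponding factor gives $\int\Phi(f_\theta(X))K\psi\,dX=0$. ∎

### C.2 Removing the randomness

Let $m$ now denote the order of $K$, and let $\sigma(X,\xi)$ be the polynomial obtained from its order-$m$ part by replacing $\partial$ with $\xi$. Shrink $U$ and fix $\xi\ne0$ so that $\sigma(X,\xi)\ne0$ throughout $U$.

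**Lemma 4.** *For every smooth, strictly positive probability vector $P$ on $U$, there is a Borel $c:U\to[n]$ such that $\mathbf 1\{c=j\}-P_j$ is invisible for each $j$.*

*Proof.* Norms and inner products are in $L^2(U)$. For $a\in C_c^\infty(U)$, the function
$$\rho_\lambda=\lambda^{-m}K\Big(\frac{a}{\sigma(X,\xi)}\cos\big(\lambda\langle\xi,X\rangle-m\pi/2\big)\Big)$$
is invisible and supported in $\operatorname{supp}a$. (In this formula $\pi$ is the usual constant.) It equals $a\cos(\lambda\langle\xi,X\rangle)+O(1/\lambda)$ uniformly. Hence $\rho_\lambda\to0$ weakly and $\|\rho_\lambda\|^2\to\|a\|^2/2$ as $\lambda\to\infty$.

Choose nonzero cutoffs $\chi_k\in C_c^\infty(U)$ with $0\le\chi_k\le1$ and $\chi_k\to1$ pointwise. Start from $Q^0=P$, and cycle repeatedly through all pairs $i<j$. At step $k$, for the current pair, put
$$a_k=\tfrac12\chi_kQ_i^kQ_j^k,\qquad \delta_k=\rho_\lambda(e_i-e_j),\qquad Q^{k+1}=Q^k+\delta_k,$$
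where $\rho_\lambda$ is built from $a_k$. Choose $\lambda$ large enough that $Q^{k+1}$ is strictly positive and
$$\|\delta_k\|^2\ge\tfrac12\|a_k\|^2,\qquad|\langle\delta_k,\delta_{k'}\rangle|\le4^{-k}\quad(k'<k).$$
Positivity can be ensured because $a_k\le\frac12\min(Q_i^k,Q_j^k)$ and $Q^k$ is bounded away from zero on $\operatorname{supp}\chi_k$.

Each $Q^k$ is a smooth probability vector, so the partial sums of the $\delta_k$ are bounded in norm. Their cross terms are absolutely summable. It follows that $\sum_k\|\delta_k\|^2<\infty$ and that $Q^k$ converges in $L^2$ to a probability vector $Q$. Each $Q_j-P_j$ is invisible.

Since $\|a_k\|\to0$ and every pair occurs infinitely often, $Q_iQ_j=0$ almost everywhere for all $i\ne j$. Thus $Q=e_c$ almost everywhere for a Borel rule $c$. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Lemma 4 gives (3). For an additive aggregator, applying (3) to each term gives $\mathbb EG_{c(X)}=\mathbb EG_J$. The log-normalizer does not depend on the choice. Therefore, on the rule $c$,
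$$\mathcal L(g)=\mathbb E\log\sum_je^{G_j}-\mathbb EG_J=\mathbb E\,H(P)+\mathbb E\,\mathrm{KL}(P\,\|\,P_g), \tag{5}$$
where $H$ is entropy. For uniform $P$, this is at least $\log n$. Since $c$ is deterministic, $\mathcal L^*=0$. ∎

*Proof of Corollary 1.* Take a nonzero linear score $f_0$ so small on $U$ that $P_j\propto e^{f_0(x_j)}$ satisfies $\max_jP_j\le1/n+\eta$. Let choices follow the rule $c$ given by Theorem 2. Theorem 1, applied to the linear subclass, gives $\inf\varepsilon=0$.

Lemma 1 with $G_*=f_0(X)$ shows that the infimum of (5) is $\mathbb EH(P)$. By Pinsker's inequality, every minimizing sequence has $P_{g_k}\to P$ in probability. The maximizer of $P$ is almost surely unique, so the predictions converge in probability to $\arg\max_jf_0(x_j)$. This predictor is a function of $f_0(X)$. By (3), its accuracy on $c$ is $\mathbb E\max_jP_j\le1/n+\eta$. ∎

**Remark 1.** Suppose each term may inspect $k$ scores jointly. The Taylor expansion in Lemma 3(a) then uses at most $N_m^k$ products of the $H_{\alpha\gamma}$, and the rest of the proof is unchanged. The lower bound thus holds for such aggregators whenever $k(n+p-1)<nd$.

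## Appendix D. Likelihood: Upper Bound

In this appendix, $\mathbf z=(z_1,\dots,z_n)$ is the vector of prices, and derivatives of measures are taken in the sense of distributions [17].

We use the following substitution principle twice. Suppose $\sum_\gamma\theta^\gamma T_\gamma=0$ for all $\theta$ in a nonempty open set, where the sum is finite and the $T_\gamma$ are distributions. Then every $T_\gamma$ vanishes. Hence $\sum_\gamma\theta(\mathbf z)^\gamma T_\gamma=0$ for any smooth function $\theta(\mathbf z)$. The substitution is made *after* all differentiations, so $\theta(\mathbf z)$ is never differentiated.

**Lemma 5.** *Every measure $\nu$ that is invisible for $\mathcal F_n$ vanishes on the set where $z_1,\dots,z_n$ are distinct.*

*Proof.* Permuting items preserves invisibility, so it suffices to work over
$$C=\{z_1<\dots<z_n\}.$$
Choose $R$ such that all prices in the support of $\nu$ lie in $(-R,R)$.

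*Step 1: equations for the moments.* Fix a polynomial map $b:\mathbb R\to\mathbb R^{d-2}$ of degree less than $n$, and put $e(x)=u+\langle b(z),v\rangle$. For $\alpha\in\mathbb N^n$, define a measure $\nu_\alpha$ on $\mathbb R^n$ by
$$\int\psi\,d\nu_\alpha=\frac1{\alpha!}\int\psi(\mathbf z)\prod_je(x_j)^{\alpha_j}\,d\nu .$$
We will show that every $\nu_\alpha$ vanishes on $C$.

Let $q$ be a polynomial of degree less than $n$ that is positive on $[-R,R]$, and let $h(z)=\int_0^zq$. Then $h+\tau e\in\mathcal F_n$ for all $\tau$. Differentiating the invisibility identity $k$ times at $\tau=0$ gives
$$\sum_{|\alpha|=k}\int(\partial^\alpha\Phi)(h(z_1),\dots,h(z_n))\,d\nu_\alpha=0 .$$
Every test function $\psi$ on $(-R,R)^n$ can be written there as $\Phi(h(z_1),\dots,h(z_n))$. The integrand then becomes $\prod_j(q(z_j)^{-1}\partial_j)^{\alpha_j}\psi$. Taking adjoints,
$$\sum_{|\alpha|=k}\ \prod_j\big(\partial_j\circ q(z_j)^{-1}\big)^{\alpha_j}\,\nu_\alpha=0\qquad\text{on }(-R,R)^n. \tag{6}$$

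*Step 2: clearing denominators.* In one variable, define $E_a[q]=q^{2a}(\partial\circ q^{-1})^a$. Direct calculation gives
$$E_0[q]=1,\qquad E_{a+1}[q]=\big(q\partial-(2a+1)q'\big)E_a[q].$$
Write $E_a[q]$ with all derivatives on the right. The recursion shows two facts.

1. Its coefficients are homogeneous polynomials of degree $a$ in $q,q',\dots,q^{(a)}$.
2. At a zero of $q$, the coefficients of all positive-order derivatives vanish. The remaining coefficient is $(-q')^a\prod_{i=0}^{a-1}(2i+1)$.

Multiplying (6) by $\prod_jq(z_j)^{2k}$ gives
$$\sum_{|\alpha|=k}\ \prod_j\Big(q(z_j)^{2(k-\alpha_j)}E^{(j)}_{\alpha_j}[q]\Big)\,\nu_\alpha=0, \tag{7}$$
where $E^{(j)}$ acts in $z_j$. This holds on all of $\mathbb R^n$, because the supports lie inside $(-R,R)^n$. It is polynomial in the coefficients of $q$ and holds for an open set of them, so the substitution principle applies.

*Step 3: isolating one moment.* Suppose that some $\nu_\alpha$ with $|\alpha|=k$ is nonzero on $C$. Among these indices, choose $\alpha$ with $\alpha_1$ smallest.

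For $\mathbf z\in C$ and $t=(t_2,\dots,t_n)$, substitute into (7) the polynomial of degree less than $n$ determined by
$$q(z_1)=1,\qquad q(z_j)=t_j\quad(j\ge2).$$
Its coefficients are smooth in $\mathbf z$ and affine in $t$. On $C$, the identity takes the form
$$\sum_{|\beta|=k}\Big(\prod_{j\ge2}t_j^{2(k-\beta_j)}\Big)T_\beta(t)=0 .$$
Here $T_\beta(t)$ is the result of the substitution in $\prod_jE^{(j)}_{\beta_j}[q]\,\nu_\beta$. It is a polynomial in $t$ with distribution coefficients.

Extract the coefficient of $\prod_{j\ge2}t_j^{2(k-\alpha_j)}$. An index $\beta$ can contribute only if $\nu_\beta|_C\ne0$ and $\beta_j\ge\alpha_j$ for all $j\ge2$. By the choice of $\alpha$, it also satisfies $\beta_1\ge\alpha_1$. Since $|\beta|=|\alpha|$, we get $\beta=\alpha$. Thus $T_\alpha(0)=0$.

At $t=0$, the interpolating polynomial is $\omega/\omega(z_1)$, where
$$\omega(z)=\prod_{j\ge2}(z-z_j).$$
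Its roots are simple. By fact 2, the operators with $j\ge2$ reduce to multiplication by nowhere-zero functions. By fact 1, the normalization contributes the nowhere-zero factor $\omega(z_1)^{-\alpha_1}$ to the first operator. Dividing these out leaves $E^{(1)}_{\alpha_1}[\omega]\,\nu_\alpha=0$. The coefficients of $\omega$ do not depend on $z_1$, so this says
$$\big(\partial_1\circ\omega(z_1)^{-1}\big)^{\alpha_1}\nu_\alpha=0\qquad\text{on }C. \tag{8}$$

*Step 4: using bounded support.* If a distribution $T$ on $C$ satisfies $\partial_1T=0$ and vanishes for $z_1<-R$, then $T=0$. Indeed, a test function can be translated arbitrarily far in the negative $z_1$ direction without leaving $C$, and its pairing with $T$ stays constant.

Applying this observation $\alpha_1$ times to (8) gives $\nu_\alpha|_C=0$, a contradiction. Hence all $\nu_\alpha$ vanish on $C$.

*Step 5: recovering the measure.* We have shown that
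$$\int\psi(\mathbf z)\prod_j\big(u_j+\langle b(z_j),v_j\rangle\big)^{\alpha_j}\,d\nu=0$$
for all $\alpha$, all $b$ and all $\psi\in C_c^\infty(C)$. This identity is polynomial in the coefficients of $b$. Given constant vectors $b_1,\dots,b_n$, substitute the interpolating polynomial with $b(z_j)=b_j$.

Expanding in the $b_j$ shows that $\nu$ annihilates $\psi(\mathbf z)$ times every monomial in the $u_j$ and $v_j$. By compact support and the Stone–Weierstrass theorem, $\nu$ vanishes over $C$. ∎

*Proof of Theorem 3.* Suppose continuous ridge sums over $\mathcal F_n$ are not dense in $L^1(\pi)$. By the Hahn–Banach theorem, there is a nonzero $\rho\in L^\infty(\pi)$ such that $\rho\,d\pi$ is invisible. By Lemma 5, this measure is concentrated on tied prices. These have $\pi$-measure zero, a contradiction.

For $\eta>0$, the vector with entries $\log(P_j+\eta)$ is bounded and equivariant. Its cross-entropy is at most $\mathcal L^*+\log(1+n\eta)$. By Lemma 1, aggregators approximate it in $L^1$ after centering. The pointwise loss is $2$-Lipschitz in the sup norm of the score vector, so their cross-entropies converge. Let $\eta\to0$. ∎

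Corollary 2 follows from Theorems 2(a) and 3, since tied prices have probability zero under a density.

*Proof of Proposition 1.* Here write $x=(u,v)\in\mathbb R\times\mathbb R^{d-1}$, and put $N=2n(d-1)+1$. Let $\mathcal P$ be the space of polynomial maps $\phi:\mathbb R^{d-1}\to\mathbb R^N$ of degree at most $2n-1$. For $V=(v_1,\dots,v_n)$, define $H_t(V)=\sum_jt_j\phi(v_j)$.

Suppose $t\in\mathbb R^n$ has distinct subset sums, as almost every $t$ does. For $V\ne V'$, the measure $\sum_jt_j(\delta_{v_j}-\delta_{v'_j})$ is nonzero and has at most $2n$ atoms. By polynomial interpolation, $H_t(V)=H_t(V')$ imposes $N$ independent linear conditions on $\phi$.

The pairs $(V,V')$ have dimension $N-1$. Hence the maps $\phi$ for which $H_t$ is not injective form a semialgebraic set of positive codimension in $\mathcal P$. By Fubini's theorem, some $\phi$ makes $H_t$ injective for almost every $t$.

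Take $\mathcal F=\operatorname{span}\{u,\phi_1,\dots,\phi_N\}$. If $\nu$ is invisible, the scores $u+\langle\theta,\phi(v)\rangle$ give
$$\int e^{i\sum_jt_ju_j}\,e^{i\langle\theta,H_t(V)\rangle}\,d\nu=0\qquad\text{for all }t,\theta .$$
Whenever $H_t$ is injective, the $V$-marginal of $e^{i\sum_jt_ju_j}\nu$ therefore vanishes. So the Fourier transform of $\nu$ vanishes almost everywhere, and $\nu=0$.

In particular, $\mathcal F$ distinguishes items. The proof of Theorem 3 now applies with no assumption on ties. ∎

## Appendix E. Linear Context Effects

*Proof of Proposition 2.* If $A$ is symmetric, write $A=\sum_i\lambda_ia_ia_i^\top$. The true score is the ridge sum
$$\langle\theta,x_j\rangle+\sum_i\lambda_i\langle a_i,\bar x\rangle\langle a_i,x_j\rangle,$$
and Lemma 1 applies.

Conversely, suppose $\mathcal L(g_k)\to\mathcal L^*$, so that $\mathrm{KL}_k=\mathrm{KL}(P\,\|\,P_{g_k})\to0$ in $L^1$. There is $\gamma>0$ with $P_j\ge\gamma$ on the support. Let $\delta^k$ be $G_k-\log P$, shifted by a common scalar so that $\sum_jP_j\delta_j^k=0$. Then
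$$\mathrm{KL}_k=\log\sum_jP_je^{\delta^k_j}\ge\log\gamma+\max_j\delta_j^k\ge\log\gamma+\gamma\|\delta^k\|_\infty .$$
The $\delta^k$ are thus uniformly integrable. By Pinsker's inequality they tend to zero in probability, and hence in $L^1$. So $\log(P_1/P_2)$ is an $L^1$ limit of continuous ridge sums over linear scores.

Every such sum satisfies John's equations
$$\big(\partial_{x_{1a}}\partial_{x_{2b}}-\partial_{x_{1b}}\partial_{x_{2a}}\big)H=0$$
in the sense of distributions, by the chain rule and smoothing. These equations pass to $L^1$ limits. Applied to $\log(P_1/P_2)=\langle\theta+A\bar x,x_1-x_2\rangle$, they give $\frac2n(A_{ab}-A_{ba})=0$. ∎
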